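# A converse to SPOT: rigidity of submodular prototype selection with integral probability metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPOT framework of Gurumoorthy, Jawanpuria and Mishra scores a set of prototypes by the optimal transport distance from its best reweighting to a target dataset. This score is submodular. We ask whether another distance could yield a different submodular score.

Consider an integral probability metric on $\mathbb R^d$, $d\ge2$, that agrees with a given norm on point masses. We prove that if its selection error, or some strictly increasing function of that error, has diminishing returns on all datasets, then the error is exactly that of SPOT: the mean distance from a target point to its nearest prototype. The result is stable. If marginal gains can grow by at most a factor $1/\gamma$, the error lies between $\gamma$ and $1$ times that of SPOT.

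Two further results concern the untransformed error and need no norm. On any connected space, submodularity forces the error to be within a factor $O(\log n)$ of a SPOT error, for $n$ target points. On $[0,1]^d$, for a universal class of continuous test functions, it forces a worst-case error $\Omega(k^{-1/d})$ with $k$ prototypes.

## 1 Introduction

A few well-chosen examples can stand in for a large dataset. Such *prototypes* are used to explain models, to inspect data and to reduce the cost of training. A common unsupervised approach treats the dataset as a distribution $q$ and looks for a small weighted set that is close to $q$ in some distance between distributions.

The choice of distance determines which algorithms have guarantees. For the maximum mean discrepancy (MMD), Kim, Khanna and Koyejo [KKK16] proved submodularity with equal weights under conditions on the kernel matrix. With learned weights, the guarantees rest on weak submodularity [GDCA19]. Gurumoorthy, Jawanpuria and Mishra [GJM21] proposed SPOT, which uses optimal transport (OT), and gave two main arguments for it. OT lifts the ground metric of the data, and its selection objective is submodular on every dataset, so greedy selection achieves the factor $1-e^{-1}$ [NWF78].

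OT also has a drawback. In dimension $d$, its error with $k$ points can be of order $k^{-1/d}$ [Dud69], whereas the MMD of a bounded kernel is $O(k^{-1/2})$ [GBR+12]. The sliced, max-sliced and smoothed Wasserstein distances [RPDB11, DHS+19, GG20] are popular substitutes that still lift the Euclidean metric. They are all *integral probability metrics* (IPMs), defined by a class of test functions, and there are infinitely many such classes to choose from. One might hope that some class gives a new selection objective with both of the properties claimed for SPOT.

We show that none does. The two properties determine the objective. Our contributions are the following.

- **Rigidity (Theorem 3.5).** Let an IPM on $\mathbb R^d$, $d\ge2$, agree with a norm on point masses. If some strictly increasing function of its selection error has diminishing returns on all datasets, then that error equals the SPOT error. If returns diminish only up to a factor $\gamma$, the two errors agree up to the same factor, with no dependence on the dimension or the size of the data.
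- **Arbitrary geometry (Theorem 3.8).** Let an IPM on a connected space have an untransformed error with diminishing returns. Then this error is within a factor $O(\log n)$ of the SPOT error for the IPM's own ground metric, where $n$ is the number of target points. The factor is constant if that metric is doubling.
- **The cost of submodularity (Theorem 3.9).** For universal continuous test classes on $[0,1]^d$, diminishing returns of the untransformed error imply a worst-case error $\Omega(k^{-1/d})$.
- **Examples (Section 5).** For $d\ge2$, the three substitutes above and the Gaussian MMD fail diminishing returns by an infinite factor, under every increasing transformation. Sobolev IPMs show that rigidity can fail when the norm is replaced by a power $\alpha<1$ of it.

Section 2 fixes the setting. Section 3 states the results and the lemmas behind them. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

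## 2 Background

### 2.1 Optimal transport and integral probability metrics

All distributions are finitely supported on a set $\mathcal X$, and $\langle\phi,q\rangle=\sum_y q(y)\phi(y)$. A class $\mathcal F$ of real functions defines the IPM [Mül97]
$$D(p,q)=\sup_{\phi\in\mathcal F}|\langle\phi,p-q\rangle| .$$
We always require $D$ to be a metric, so $0<D(p,q)<\infty$ for $p\ne q$. Its *ground metric* is $\rho(x,y)=D(\delta_x,\delta_y)$. The class of all $1$-Lipschitz functions gives the Wasserstein distance $W_1$, and the unit ball of a reproducing kernel Hilbert space gives the MMD.

We call $D$ *faithful* to a norm on $\mathcal X=\mathbb R^d$ if $\rho(x,y)=\|x-y\|$. This holds whenever $\mathcal F$ consists of $1$-Lipschitz functions and includes the linear ones.

We work with the largest class that defines $D$,
$$\mathcal B=\{\phi:\ \langle\phi,p-q\rangle\le D(p,q)\text{ for all }p,q\}.$$
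It is convex, and it is closed under negation, addition of constants and pointwise limits. Its members are $1$-Lipschitz for $\rho$. By Tychonoff's theorem, its closed and pointwise bounded subsets are compact.

### 2.2 Prototype selection

A *prototype set* is a nonempty finite set $P\subseteq\mathcal X$. We write $P+b$ for $P\cup\{b\}$ and $P-b$ for $P\setminus\{b\}$. As in SPOT, the weights are learned, so the *selection error* for a target $q$ is
$$e_q(P)=\min\{D(w,q):\ w\text{ is a distribution on }P\}.$$
For $D=W_1$ it is the *SPOT error*
$$W_q(P)=\sum_y q(y)\min_{x\in P}\rho(x,y).$$
The score of [GJM21] is $\beta-W_q(P)$ for a constant $\beta$. It is the $k$-medoids objective when the source and target datasets coincide.

The minimax theorem on $P\cup\operatorname{supp}q$ gives $e_q(P)=\max_{\phi\in\mathcal B}[\langle\phi,q\rangle-\max_P\phi]$. Hence
$$e_q(P)=\max\{\langle\phi,q\rangle:\ \phi\in\mathcal B,\ \phi\le0\text{ on }P\}.\tag{1}$$
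We call a maximizer in (1) a *witness* for $P$. Since witnesses are $1$-Lipschitz, $e_q(P)\le W_q(P)$ for every IPM.

### 2.3 Submodularity

A distance is often transformed before it is optimized, for instance by squaring. We allow any transformation that preserves the ranking of prototype sets.

**Definition (Diminishing returns).** Let $\gamma\in(0,1]$ and let $\psi:[0,\infty)\to\mathbb R$ be strictly increasing. We say that $D$ has *$(\gamma,\psi)$-diminishing returns* if
$$\psi(e_q(A))-\psi(e_q(A+b))\ \ge\ \gamma\,\big[\psi(e_q(A'))-\psi(e_q(A'+b))\big]\tag{2}$$
for all targets $q$, all prototype sets $A\subseteq A'$ and all $b\in\mathcal X$.

For $\gamma=1$, this says that the score $\beta-\psi(e_q(\cdot))$ is submodular on nonempty sets, for every source and target dataset. The relaxation by $\gamma$ appears, in different parametrizations, in [LLN06, BZC18]. The distance $W_1$ has $(1,\mathrm{id})$-diminishing returns [GJM21].

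## 3 A converse to SPOT

### 3.1 Redundant prototypes

Call $b$ *redundant* for $P$ if $e_q(P+b)=e_q(P)$, and let $R_q(P)$ be the set of such points. By (1), $b$ is redundant whenever some witness for $P$ is nonpositive at $b$. Diminishing returns let us chain such observations and then merge them into one new test function.

**Lemma 3.1 (Redundancy).** *Suppose that $D$ satisfies (2) for some $\gamma$ and $\psi$.*

- *(a) If $P\subseteq P'$, then $R_q(P)\subseteq R_q(P')$.*
- *(b) If $T\subseteq R_q(P)$ is a prototype set, then $e_q(P\cup T)=e_q(P)$ and $R_q(T)\subseteq R_q(P)$.*
- *(c) Some witness for $P$ is nonpositive on all of $R_q(P)$.*

The negative values of a test function can also be discarded. Write $\phi_+=\max(\phi,0)$.

**Lemma 3.2 (Truncation).** *Under the same assumption,*
$$e_q(P)=\max\{\langle\phi_+,q\rangle:\ \phi\in\mathcal B,\ \phi\le0\text{ on }P\}.\tag{3}$$
*In particular, if $q\ge\lambda q'$ for a distribution $q'$ and $\lambda\ge0$, then $e_q(P)\ge\lambda e_{q'}(P)$. Equality holds if $q-\lambda q'$ is supported on $P$.*

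### 3.2 Metrics that lift a norm

For a faithful metric, the linear functions belong to $\mathcal B$. So, for a single target point, the half-space behind a prototype is redundant. By taking short steps along the boundaries of such half-spaces, we can travel around the target while moving away from it arbitrarily little. A whole sphere is therefore redundant, and its witness is a cone.

**Lemma 3.3 (One cone).** *Let $D$ be faithful to a norm on $\mathbb R^d$, $d\ge2$, and satisfy (2) for some $\gamma$ and $\psi$. Then $\|\cdot-y\|\in\mathcal B$ for every $y$.*

Repeating the argument with balls in place of half-spaces puts two separate cones into one test function.

**Lemma 3.4 (Two cones).** *Under the same assumptions, let $r,r'>0$ and $L=\|y-y'\|>r+r'$. Then some $\phi\in\mathcal B$ has $\phi(y)=r$ and $\phi(y')=r'$, and is nonpositive on*
$$\{x:\ r\le\|x-y\|\le L-r'\}\ \cup\ \{x:\ r'\le\|x-y'\|\le L-r\}.$$

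These two lemmas lead to the main result.

**Theorem 3.5 (Rigidity).** *Let $D$ be an IPM that is faithful to a norm on $\mathbb R^d$, $d\ge2$. If $D$ has $(\gamma,\psi)$-diminishing returns for some strictly increasing $\psi$, then for all $q$ and $P$,*
$$\gamma\,W_q(P)\ \le\ e_q(P)\ \le\ W_q(P).$$

The proof first puts almost all the target mass at a distant point, served by the second cone. The original data then perturb the error only slightly, so $\psi$ acts linearly on them. Next, it surrounds each target point by the largest ball that contains no prototype in its interior, and it shrinks an outermost ball. Diminishing returns bound the resulting gain from below by $\gamma$ times the gain in a configuration with just that one ball, which the first cone lets us estimate.

**Corollary 3.6.** *For an IPM faithful to a norm on $\mathbb R^d$, $d\ge2$, the following are equivalent.*

1. *It has $(1,\psi)$-diminishing returns for some strictly increasing $\psi$.*
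2. *$e_q(P)=W_q(P)$ for all $q$ and $P$.*
3. *$\mathcal B$ contains the function $\min_{x\in P}\|\cdot-x\|$ for every prototype set $P$.*

Any such metric has the same optimal prototype sets and the same greedy choices as SPOT. The corollary determines the selection error. It does not assert that $D(p,q)=W_1(p,q)$ for all pairs of distributions.

### 3.3 Metrics with arbitrary geometry

We now drop faithfulness and take $\psi=\mathrm{id}$. For disjoint nonempty finite sets $C$ and $C'$, let $\operatorname{sep}(C,C')$ be the least value of $D(p,w)$ over distributions $p$ on $C$ and $w$ on $C'$. Every $\phi\in\mathcal B$ gives the bound $\operatorname{sep}(C,C')\ge\min_C\phi-\max_{C'}\phi$.

**Lemma 3.7 (Separated clusters).** *Let $D$ have $(\gamma,\mathrm{id})$-diminishing returns. Let $C_1,\dots,C_m$ be disjoint nonempty finite sets with union $S$, where $m\ge2$. Put $H_l=\operatorname{sep}(C_l,S\setminus C_l)$.*

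- *(a) For every $q$ and $l$, we have $e_q(C_l)\ge\gamma\sum_{i\ne l}q(C_i)H_i$.*
- *(b) If $\gamma=1$, then $\min_lH_l\ge\min_{l<m}\operatorname{sep}(C_l,\ C_{l+1}\cup\dots\cup C_m)$.*
- *(c) If $\gamma=1$ and $(\mathcal X,\rho)$ is connected, then $e_{\delta_y}(T)\ge\frac12\min_{x\in T}\rho(x,y)$ for all $y$ and all prototype sets $T$.*

The *doubling constant* $K\in[1,\infty]$ of $\rho$ is the least number such that every ball is covered by $K$ balls of half its radius.

**Theorem 3.8 (Approximate rigidity).** *Let $D$ have $(1,\mathrm{id})$-diminishing returns, and let $(\mathcal X,\rho)$ be connected. For every target $q$ on $n$ points and every $P$,*
$$\frac{W_q(P)}{64\min\{\log_2n+3,\ K^5\}}\ \le\ e_q(P)\ \le\ W_q(P).$$

Call a class of continuous functions on $[0,1]^d$ *universal* if, together with the constants, it spans a dense subspace of $C([0,1]^d)$.

**Theorem 3.9 (Curse of dimensionality).** *Let $D$ be the IPM of a universal class on $[0,1]^d$, and suppose it has $(\gamma,\mathrm{id})$-diminishing returns. There is $c=c(D)>0$ such that, for every $k$, some target $q$ satisfies $e_q(P)\ge c\,\gamma\,k^{-1/d}$ for all $P$ with $|P|\le k$.*

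## 4 Related works and discussion

Earlier work examines one objective at a time. Positive results include SPOT [GJM21], partial Wasserstein covering [KKO22], and UniPROT [CAG+26], which handles equal weights through a submodular partial transport objective. On the negative side, Huszár and Duvenaud [HD12] note that the herding and Bayesian quadrature objectives are not submodular, and [BZC18] gives a counterexample for variance reduction in Gaussian processes. We know of no earlier result that derives the transport objective from submodularity.

A characterization in a similar spirit occurs in auction theory, where goods are substitutes exactly when the indirect utility is submodular in the prices [AM02]. There, each price can be varied freely. Here, the only operation is to add a prototype, and the geometry has to supply the rest.

The scope of the results has three limits. First, hypothesis (2) concerns all datasets, as does the guarantee of SPOT, and another metric may well be submodular on a particular dataset. Second, the weights are optimized over the probability simplex, so the equal weights of [KKK16] and the unnormalized weights of [GDCA19] are not covered. Third, for $\gamma<1$, condition (2) is stronger than a lower bound on the submodularity ratio of Das and Kempe [DK11]. We make no claim under that weaker condition.

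Several tools have classical sources. Lemma 3.2 is an analogue of the contraction property of Dirichlet forms [BD58]. The spiral in Lemma 3.3 resembles Besicovitch's path in the lion-and-man problem [Lit53]. Theorem 3.8 uses region growing [LR99], applied to level sets of test functions. The submodularity in Proposition 5.2 follows from the standard lattice argument [Top78].

## 5 Examples

The sliced and max-sliced distances are the average and the maximum of $W_1$ over orthogonal projections onto lines. The smoothed distance applies $W_1$ after convolution with a fixed Gaussian. All three are faithful to the Euclidean norm, after multiplying the sliced distance by a constant.

**Proposition 5.1.** *On $\mathbb R^d$, $d\ge2$, the sliced, max-sliced and Gaussian-smoothed $W_1$ distances and the Gaussian-kernel MMD violate (2) for every $\gamma>0$ and every strictly increasing $\psi$.*

The next example shows that the norm in Theorem 3.5 cannot be replaced by a smaller power of a norm. It also shows that Theorem 3.8 does not extend to arbitrary $\psi$.

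**Proposition 5.2.** *Let $0<\alpha<1$, $s=d/(1-\alpha)$ and $s'=s/(s-1)$. Let $D$ be the IPM of the continuous, weakly differentiable functions on $\mathbb R^d$ with $\int\|\nabla\phi\|_2^s\le1$. Then $\rho(x,y)=c\|x-y\|_2^\alpha$ for some $c>0$, and $D$ has $(1,\psi)$-diminishing returns for $\psi(t)=t^{s'}$. Yet there are instances with $n$ target points and $e_q(P)/W_q(P)=O(n^{-1/s})$.*

## 6 Conclusion

SPOT was motivated by faithfulness to the ground metric and by submodularity. Among IPMs on a normed space of finite dimension at least two, these requirements allow exactly one selection error. Without faithfulness, submodularity of the untransformed error still forces an approximation of the transport objective on every connected space.

**Future works.** The following questions remain open.

- Can the factor in Theorem 3.8 be replaced by an absolute constant?
- Lemmas 3.3 and 3.4 use only the fact that redundant points stay redundant. Does that fact alone force $e_q=W_q$ for faithful metrics in dimension at least two?
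- Is there a similar characterization among divergences that are not IPMs, such as Sinkhorn divergences?

## A Proofs

### A.1 Proof of Lemma 3.1

(a) If the left side of (2) vanishes, so does the nonnegative right side. Now use the strict monotonicity of $\psi$.

(b) By (a), adding the points of $T$ to $P$ one at a time never changes the error. If $b\in R_q(T)$, then (a) also gives $e_q((P\cup T)+b)=e_q(P\cup T)=e_q(P)$. The value $e_q(P+b)$ lies between the first and last of these, so $b\in R_q(P)$.

(c) The witnesses for $P$ form a closed set. It is pointwise bounded, because they are $1$-Lipschitz and have the same mean under $q$, so it is compact. For finite $T\subseteq R_q(P)$, part (b) shows that a witness for $P\cup T$ is a witness for $P$. The finite intersection property gives the claim. ∎

### A.2 Proof of Lemma 3.2

We first show that every witness $\phi$ vanishes on $P\cap\operatorname{supp}q$. Suppose that $\phi(x)<0$ at such a point. We have $\max_P\phi=0$, since otherwise adding a constant would improve $\phi$. Hence $P-x$ is nonempty.

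Let $\chi$ be a witness for $P-x$. For small $t>0$, the function $(1-t)\phi+t\chi$ is nonpositive on $P$, so $e_q(P-x)\le e_q(P)$. Thus $x$ is redundant for $P-x$. With $S=P\cup\operatorname{supp}q$, Lemma 3.1(a) gives $e_q(S-x)=e_q(S)=0$. This is impossible, because $q(x)>0$ and $D$ is a metric.

It follows that every target and prototype set $N$ have a witness that vanishes on all of $N$. To see this, mix the target with mass $t$ spread uniformly on $N$, and take a cluster point of the witnesses as $t\downarrow0$.

The inequality $\le$ in (3) follows from (1). For the reverse, let $\phi\in\mathcal B$ be nonpositive on $P$. Put $N=P\cup\{y\in\operatorname{supp}q:\phi(y)\le0\}$ and $\lambda=1-q(N)$. If $\lambda=0$, then $\langle\phi_+,q\rangle=0$. Otherwise, let $q'$ be $q$ conditioned on the complement of $N$, and let $\chi$ be a witness for $q'$ and $N$ that vanishes on $N$. Then
$$e_q(P)\ge\langle\chi,q\rangle=\lambda\, e_{q'}(N)\ge\lambda\langle\phi,q'\rangle=\langle\phi_+,q\rangle .$$
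The remaining assertions follow from (3), since $\phi_+$ is nonnegative and vanishes on $P$. ∎

### A.3 Proof of Lemma 3.3

**Linear functions.** Let $u$ be a unit vector at which the norm is differentiable, with derivative $\ell$. By faithfulness, for each $t>0$ some $\phi_t\in\mathcal B$ has $\phi_t(\pm tu)=\pm t$. The Lipschitz condition gives
$$t-\|tu-x\|\le\phi_t(x)\le\|tu+x\|-t .$$
Both bounds tend to $\ell(x)$ as $t\to\infty$, so $\ell\in\mathcal B$. The linear members of $\mathcal B$ thus form a closed convex subset of the dual unit ball whose support function equals the norm on a dense set. Hence $\mathcal B$ contains the whole dual unit ball.

**A spiral.** Let $a,b$ be linearly independent with $\|a\|=\|b\|$. Put $x_i=a+\frac iN(b-a)$ for $0\le i\le N$. Choose $\ell_i$ of dual norm one with $\ell_i(x_i)=\|x_i\|$. Since $(\ell_{i+1}-\ell_i)(x_i)\le0$,
$$0\le\|x_{i+1}\|-\ell_i(x_{i+1})=(\ell_{i+1}-\ell_i)(x_{i+1})\le\tfrac1N(\ell_{i+1}-\ell_i)(b-a).$$
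The right sides telescope to at most $2\|b-a\|/N$. The norms $\|x_i\|$ are bounded away from zero, uniformly in $N$. So for large $N$ we can define positive multiples $z_i$ of $x_i$ by
$$z_0=a,\qquad \ell_i(z_{i+1})=\ell_i(z_i)=\|z_i\|.\tag{4}$$
The same bounds give $\|z_N\|/\|a\|=\prod_i\|x_{i+1}\|/\ell_i(x_{i+1})\to1$. Therefore $z_N\to b$ as $N\to\infty$.

**The cone.** Every set $R_q(P)$ is closed, because $b\mapsto e_q(P+b)$ is $1$-Lipschitz. Put the origin at $y$, and take $q=\delta_0$ and $\|a\|=r>0$.

The function $\|z_i\|-\ell_i$ is a witness for $\{z_i\}$, and it vanishes at $z_{i+1}$. Hence $z_{i+1}\in R_q(\{z_i\})$. Lemma 3.1(b) gives $z_N\in R_q(\{a\})$, and so $b\in R_q(\{a\})$. Since $d\ge2$, the admissible points $b$ are dense in the sphere of radius $r$. The whole sphere is therefore redundant.

By Lemma 3.1(c), some $\phi\in\mathcal B$ has $\phi(0)=r$ and is nonpositive on this sphere. The Lipschitz condition along each radius forces $r-\phi(x)=\|x\|$ for $\|x\|\le r$. Letting $r\to\infty$ gives $\|\cdot\|\in\mathcal B$. ∎

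### A.4 Proof of Lemma 3.4

Let $q=\frac12(\delta_y+\delta_{y'})$, and write $B(z,s)$ for a closed ball. Suppose $E=B(z,s)$ satisfies $\|c-z\|\ge s>0$ for both $c\in\{y,y'\}$. Let $P(E)$ consist of its *contact points* $z+s(c-z)/\|c-z\|$.

By Lemma 3.3, the function $\|\cdot-z\|-s$ belongs to $\mathcal B$. It vanishes on $P(E)$, and its mean under $q$ is at least $W_q(P(E))$. It is therefore a witness, and $E\subseteq R_q(P(E))$.

Put $s_0=(L-r-r')/2$. Let $z_0$ be the point of the segment $[y,y']$ at distance $r+s_0$ from $y$. Set $P=P(B(z_0,s_0))$ and $R=R_q(P)$, so that $e_q(P)=(r+r')/2$. By Lemma 3.1(b), every ball $E$ as above satisfies
$$P(E)\subseteq R\ \Longrightarrow\ E\subseteq R.\tag{5}$$
Call $z$ *good* if $B(z,s_0)\subseteq R$ and $z$ is at distance at least $s_0$ from both targets. The good points form a closed set that contains $z_0$.

**Sliding.** We claim that $z+h$ is good if $z$ is good and $t\mapsto\|z+th-c\|$ is nondecreasing on $[0,1]$ for both targets $c$.

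Fix $0<s<s_0$ and put $E_t=B(z+th,s)$. There is $t_0\in(0,1]$ such that $E_t\subseteq B(z,s_0)\subseteq R$ for $t\le t_0$. Let $\Lambda=\max_c\|z+h-c\|$ and $\delta=t_0s/\Lambda\le t_0$.

Take $t\in[t_0,1]$ and a target $c$. Put $\lambda=\|c-z-th\|\le\Lambda$, and let $p$ be the contact point of $E_t$ for $c$. Since $0\le t-\delta\lambda/s\le t$, monotonicity gives
$$\|p-z-(t-\delta)h\|=\frac s\lambda\,\Big\|c-z-\Big(t-\frac{\delta\lambda}{s}\Big)h\Big\|\le s .$$
Thus $P(E_t)\subseteq E_{t-\delta}$. Finitely many applications of (5) give $E_1\subseteq R$. Letting $s\uparrow s_0$ proves the claim.

**Going around a target.** Put the origin at $y$ and use the spiral (4) with $a=z_0$. Let $h=z_{i+1}-z_i$, so that $\ell_i(h)=0$. For every real $\kappa$,
$$\|\kappa z_i+th\|\ge|\ell_i(\kappa z_i)|=\|\kappa z_i\| .$$
The left side is convex in $t$ and minimal at $t=0$, so it is nondecreasing for $t\ge0$. Taking $\kappa=1$ shows that the distance from $y$ does not decrease along the step.

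The point $y'$ is a positive multiple of $a=(i+1)x_i-ix_{i+1}$. Since $x_i$ and $x_{i+1}$ are positive multiples of $z_i$ and $z_i+h$, we can write $z_i-y'=\kappa z_i+\nu h$ with $\nu\ge0$. So the distance from $y'$ does not decrease along the step either.

By the claim, every $z_i$ is good. Taking limits, the entire sphere $\|z-y\|=r+s_0$ is good. Hence $R$ contains the shell $r\le\|x-y\|\le r+2s_0=L-r'$. Exchanging the roles of the targets shows that $R$ contains the other shell too.

Let $\phi$ be the witness from Lemma 3.1(c). It is nonpositive on both shells, so $\phi(y)\le r$ and $\phi(y')\le r'$. Its mean is $(r+r')/2$, so both are equalities. ∎

### A.5 Proof of Theorem 3.5

The upper bound holds for every IPM. We prove the lower bound in three steps.

**Step 1: smoothing $\psi$.** If $x\in P$ and $0\le\lambda\le1$, Lemma 3.2 gives
$$e_{\lambda q+(1-\lambda)\delta_x}(P)=\lambda\, e_q(P).$$
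Choosing $x\in A$ shows that (2) also holds with $\psi(\lambda\,\cdot)$ in place of $\psi$. By integration it holds for $\bar\psi(t)=\int_0^1\psi(\lambda t)\,d\lambda$, which equals $\frac1t\int_0^t\psi$ for $t>0$. Fix a continuity point $\tau>0$ of $\psi$. Then
$$\bar\psi'(\tau)=\frac{\psi(\tau)-\bar\psi(\tau)}{\tau}>0 .$$

**Step 2: removing $\psi$.** Fix $q=\sum_jq_j\delta_{y_j}$, with all $q_j>0$, and a prototype set $P_0$. Write $r_j(P)=\min_{x\in P}\|x-y_j\|$. Let $\Omega$ be a closed ball that contains $P_0$ and all the balls $B(y_j,r_j(P_0))$.

Choose $y'$ at distance more than $\operatorname{diam}\Omega+\tau$ from $\Omega$, and choose $x'$ with $\|x'-y'\|=\tau$. Put $q_\varepsilon=(1-\varepsilon)\delta_{y'}+\varepsilon q$.

For a prototype set $P\subseteq\Omega$, the test function $\tau-\|\cdot-y'\|$ shows that $e_{\delta_{y'}}(P+x')=\tau$. Lemma 3.2 and (1) then give
$$(1-\varepsilon)\tau\ \le\ e_{q_\varepsilon}(P+x')\ \le\ (1-\varepsilon)\tau+\varepsilon\, e_q(P).$$
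The middle term is convex in $\varepsilon$ by (1). Hence the limit
$$G(P)=\lim_{\varepsilon\downarrow0}\frac{e_{q_\varepsilon}(P+x')-(1-\varepsilon)\tau}{\varepsilon}$$
exists, and
$$0\le G(P)\le e_q(P)\le W_q(P).\tag{6}$$
Moreover,
$$\bar\psi\big(e_{q_\varepsilon}(P+x')\big)=\bar\psi(\tau)+\varepsilon\,\bar\psi'(\tau)\,(G(P)-\tau)+o(\varepsilon).$$
Apply (2) for $\bar\psi$ to the target $q_\varepsilon$ and the sets $A+x'\subseteq A'+x'$. Dividing by $\varepsilon\bar\psi'(\tau)$ and letting $\varepsilon\downarrow0$ gives
$$G(A)-G(A+b)\ge\gamma\,[G(A')-G(A'+b)]\qquad(A\subseteq A'\subseteq\Omega,\ b\in\Omega).\tag{7}$$

**Step 3: shrinking an outermost ball.** Fix $0<\gamma'<\gamma$. On finite sets $P$ with $P_0\subseteq P\subseteq\Omega$, define
$$\Phi(P)=G(P)-\gamma'W_q(P).$$
This function is bounded below. Take a minimizing sequence $(P_i)_{i\ge1}$ along which each $r_j(P_i)$ converges to a limit $r_j$.

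Suppose first that every $r_j$ is zero. Then $\inf\Phi\ge0$ by (6), and so $e_q(P_0)\ge G(P_0)\ge\gamma'W_q(P_0)$. Since $\gamma'<\gamma$ is arbitrary, it remains only to rule out a positive $r_j$.

Suppose that some $r_j$ is positive. Choose a linear functional $\theta$ whose maximum over the unit ball is attained at exactly one point $u$. For example, take a point $u$ of the unit ball with greatest Euclidean length, and let $\theta$ be the inner product with $u$.

Among the indices with $r_j>0$, maximize $\theta(y_j+r_ju)$, breaking ties in favour of the largest radius. Call the chosen index $1$, and set
$$p=y_1+r_1u,\qquad J=\{j:\ r_j>0,\ \|p-y_j\|\le r_j\},\qquad q_J=\sum_{j\in J}q_j>0 .$$
For $j\in J$, the point $p$ maximizes $\theta$ over $B(y_j,r_j)$, so $p=y_j+r_ju$. The tie rule gives $r_j\le r_1$, and thus $\|y_j-y_1\|=r_1-r_j$.

Put $b=p-\eta u$. Here $0<\eta<\min_{j\in J}r_j$ is so small that $\|b-y_j\|\ge r_j$ for all $j\notin J$. Then $b\in\Omega$, and $\|b-y_j\|=r_j-\eta$ for $j\in J$. Consequently
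$$W_q(P_i)-W_q(P_i+b)=\sum_jq_j\big(r_j(P_i)-\|b-y_j\|\big)_+\ \longrightarrow\ \eta\, q_J .\tag{8}$$

For large $i$, the radius $s_i=r_1(P_i)$ is positive. Let $U_i$ be the open ball of radius $s_i$ about $y_1$. Enlarge $P_i$ to a finite set $A_i$ by adding

- every target point outside $U_i$, and
- for each target point inside $U_i$, a nearest point of the boundary of $U_i$.

Then $A_i\subseteq\Omega\setminus U_i$, and $r_j(A_i)=(s_i-\|y_j-y_1\|)_+$ for all $j$.

Apply Lemma 3.4 with centres $y_1,y'$ and radii $s_i,\tau$. By the choice of $y'$, its first shell contains $\Omega\setminus U_i$. The resulting function $\phi$ is thus nonpositive on $A_i+x'$. It has $\phi(y')=\tau$, and the Lipschitz condition gives $\phi_+(y_j)\ge r_j(A_i)$. By (3),
$$e_{q_\varepsilon}(A_i+x')\ge(1-\varepsilon)\tau+\varepsilon W_q(A_i),$$
so $G(A_i)\ge W_q(A_i)$. Combining this with (6) and (7),
$$
\begin{aligned}
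G(P_i)-G(P_i+b)&\ge\gamma\,[W_q(A_i)-W_q(A_i+b)]\\
&\ge\gamma\sum_{j\in J}q_j\big(s_i-\|y_j-y_1\|-\|b-y_j\|\big)\\
&=\gamma\, q_J\,(s_i-r_1+\eta)\ \longrightarrow\ \gamma\,\eta\,q_J .
\end{aligned}
$$
Together with (8), this gives
$$\liminf_i\,[\Phi(P_i)-\Phi(P_i+b)]\ge(\gamma-\gamma')\,\eta\,q_J>0 .$$
That contradicts the choice of a minimizing sequence. ∎

### A.6 Proof of Corollary 3.6

Statement 1 implies statement 2 by Theorem 3.5. Statement 2 implies statement 1 by the submodularity of SPOT, and statement 3 implies statement 2 by (1).

Assume statement 2, and let $q$ be uniform on a finite set $Y$. A witness for $P$ is at most the distance function to $P$ and has the same mean under $q$. So it equals that function on $Y$. Since $Y$ is arbitrary and $\mathcal B$ is closed under pointwise limits, statement 3 follows. ∎

### A.7 Proof of Lemma 3.7

(a) By Lemma 3.2, it suffices to treat targets $q$ supported on $S$. Starting from $C_l$, add the other clusters in turn. Just before $C_i$ is added, the current set is contained in $S\setminus C_i$. Applying (2) to each point of $C_i$ and summing shows that this cluster lowers the error by at least
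$$\gamma\,[e_q(S\setminus C_i)-e_q(S)]=\gamma\, e_q(S\setminus C_i)\ge\gamma\, q(C_i)H_i .$$
The last inequality is Lemma 3.2. Now sum over $i\ne l$.

(b) Let $l$ be the first index that minimizes $H_l$. Let $p$ on $C_l$ and $w$ on $S\setminus C_l$ attain $H_l$. By (a),
$$H_l=D(p,w)\ge e_w(C_l)\ge\sum_{i\ne l}w(C_i)H_i .$$
We have $H_i\ge H_l$ for all $i$, with strict inequality for $i<l$. So $w$ is supported on the clusters after $C_l$. Hence $l<m$ and $H_l\ge\operatorname{sep}(C_l,C_{l+1}\cup\dots\cup C_m)$.

(c) Let $s=\frac12\min_{x\in T}\rho(x,y)$, and assume $s>0$. By connectedness, some point $a$ has $\rho(a,y)=s$. For $b\in T$, apply (b) to the ordered clusters $\{b\},\{y\},\{a\}$.

Every distribution on $\{y,a\}$ is within distance $s$ of $\delta_y$, so $\operatorname{sep}(\{b\},\{y,a\})\ge2s-s=s$. Also $\operatorname{sep}(\{y\},\{a\})=s$. Hence $e_{\delta_y}(\{a,b\})\ge s$, which means that $b$ is redundant for $\{a\}$. Lemma 3.1(b) now gives $e_{\delta_y}(T)\ge e_{\delta_y}(T+a)=s$. ∎

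### A.8 Proof of Theorem 3.8

Assume that $W=W_q(P)>0$. Put $r(y)=\min_{x\in P}\rho(x,y)$ and $\mu(y)=q(y)r(y)$, so that $\mu$ has total mass $W$.

Discard the target points with $\mu(y)<W/(2n)$, and divide the rest into the classes $Y_i=\{y:2^i\le r(y)<2^{i+1}\}$. Keep either the even or the odd classes, so that the kept classes have total $\mu$-mass at least $W/4$. For each nonempty kept class, let $T_i$ be the union of $P$ and the other kept classes. Since $r$ is $1$-Lipschitz, $T_i$ is at distance at least $2^{i-1}$ from $Y_i$.

**The logarithmic bound.** Put $h=\lceil\log_22n\rceil$ and $\eta_i=2^{i-2}/(h+1)$. We extract clusters from $Y_i$ as follows.

Choose a remaining point $y$. By Lemma 3.7(c), some $\phi\in\mathcal B$ is nonpositive on $T_i$ and has $\phi(y)\ge2^{i-2}$. For $0\le t\le h$, let $Z_t$ be the set of remaining points of $Y_i$ with $\phi>t\eta_i$. Since $y\in Z_h$, we have $\mu(Z_0)\le W\le2^h\mu(Z_h)$. So some $t<h$ satisfies $\mu(Z_t)\le2\mu(Z_{t+1})$. Record $Z_{t+1}$ as a cluster, delete all of $Z_t$, and repeat until no point remains.

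The union $V_i$ of the recorded clusters has $\mu(V_i)\ge\mu(Y_i)/2$. Each cluster's function $\phi$ separates it by at least $\eta_i$ from the union of $T_i$ and all later clusters. Lemma 3.7(b), with $T_i$ placed last, gives $\operatorname{sep}(V_i,T_i)\ge\eta_i$.

Now apply Lemma 3.7(a) to $P$ and the sets $V_i$. Since $q(V_i)\ge2^{-i-1}\mu(V_i)$,
$$e_q(P)\ge\sum_iq(V_i)\,\eta_i\ge\frac{\sum_i\mu(V_i)}{8(h+1)}\ge\frac{W}{64(\log_2n+3)} .$$

**The doubling bound.** Suppose $K<\infty$, and put $t_i=2^{i-4}$. Choose a maximal set of centres in $Y_i$ with pairwise distances greater than $t_i$. Form clusters by assigning each point of $Y_i$ to a centre within distance $t_i$.

A ball of radius $9t_i$ is covered by $K^5$ balls of diameter less than $t_i$, so it contains at most $K^5$ centres. We can therefore colour the centres with $K^5$ colours so that centres of equal colour are more than $9t_i$ apart. In each class, keep the clusters of the colour with the most $\mu$-mass.

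A kept centre in $Y_i$ is at distance at least $8t_i$ from $P$ and from all other kept clusters. By Lemma 3.7(c), some $\phi\in\mathcal B$ is nonpositive on those sets and at least $4t_i$ at the centre. It is then at least $3t_i$ on the centre's cluster. Lemma 3.7(a) gives
$$e_q(P)\ge\frac3{32}\cdot\frac W{4K^5}\ge\frac W{64K^5}.\qquad∎$$

### A.9 Proof of Theorem 3.9

By universality, there are continuous functions $F_1,\dots,F_d$ and a constant $M$ with $F_i/M\in\mathcal B$ and $|F_i(x)-x_i|\le1/8$ for all $x$. Write $F=(F_1,\dots,F_d)$. For $z\in[1/4,3/4]^d$, the map $x\mapsto x-F(x)+z$ sends $[0,1]^d$ into itself. Brouwer's theorem shows that $z$ lies in the image of $F$.

Put $m=\lceil(2k)^{1/d}\rceil\le3k^{1/d}$. Choose $m^d$ points whose images under $F$ form a grid of spacing $1/(2m)$, and let $q$ be uniform on them.

Let $|P|\le k$. Call a target point $y$ *free* if $\|F(x)-F(y)\|_\infty\ge1/(4m)$ for all $x\in P$. Each prototype prevents at most one target point from being free, so at least half of them are free.

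Let $y$ be free, and let $w$ be a distribution on $P$ and the other free points. Apply (3) to $e_w(\{y\})=D(w,\delta_y)$ with each of the $2d$ functions $\pm(F_i-F_i(y))/M$. Averaging the resulting bounds gives
$$D(w,\delta_y)\ge\frac1{2dM}\sum_xw(x)\,\|F(x)-F(y)\|_1\ge\frac1{8dMm}.$$
Lemma 3.7(a), applied to $P$ and the free singletons, gives
$$e_q(P)\ge\frac{\gamma}{16dMm}\ge\frac{\gamma}{48dM}\,k^{-1/d}.\qquad∎$$

### A.10 Proof of Proposition 5.1

In each case, suppose that (2) holds. Let $v_1,v_2$ be the first two coordinate vectors.

**Max-sliced distance.** The distance between $\delta_0$ and $\frac12(\delta_{v_1}+\delta_{v_2})$ is
$$\max_{\|\theta\|_2=1}\frac{|\theta_1|+|\theta_2|}2=\frac1{\sqrt2}.$$
Lemma 3.3 requires it to be at least $1$.

**Sliced distance.** Normalize it to be faithful, which only changes $\psi$. Let $q$ be uniform on $\{0,3v_1\}$ and $w$ uniform on $\{v_2,3v_1-v_2\}$. Lemma 3.4 with $r=r'=1$ gives $D(w,q)\ge1$.

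In each direction $\theta$, the projected distance is at most $|\theta_2|$. It vanishes when $3\theta_1=\theta_2\ne0$, so the inequality is strict on an open set of directions. Hence $D(w,q)<D(\delta_0,\delta_{v_2})=1$, a contradiction.

**Smoothed distance and Gaussian MMD.** Their test functions have uniformly bounded second derivatives. So $w_t=\frac12(\delta_{y+tv}+\delta_{y-tv})$ satisfies $D(w_t,\delta_y)=O(t^2)$. Choose $y$, $v$ and a test function $\phi$ with $\partial_v\phi(y)\ne0$. By (3),
$$D(w_t,\delta_y)=e_{w_t}(\{y\})\ge\langle(\phi-\phi(y))_+,w_t\rangle=\Omega(t),$$
which is a contradiction as $t\downarrow0$. ∎

### A.11 Proof of Proposition 5.2

Since $s>d$, Morrey's inequality [Eva10, §5.6.2] gives
$$|\phi(x)-\phi(y)|\le C\,\|x-y\|_2^\alpha\,\|\nabla\phi\|_{L^s(B(y,\,2\|x-y\|_2))}.$$
So $D$ is finite. It is a metric because $\mathcal F$ contains a multiple of every smooth bump function. Invariance under rigid motions and a scaling argument give $\rho(x,y)=c\|x-y\|_2^\alpha$.

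The class $\mathcal F$ is convex, symmetric and closed under adding constants, so (1) holds with a supremum over $\mathcal F$. Optimizing over the scale of $\phi$ gives
$$\frac{e_q(P)^{s'}}{s'}=\sup_{\phi\le0\text{ on }P}I(\phi),\qquad I(\phi)=\langle\phi,q\rangle-\frac1s\int\|\nabla\phi\|_2^s .$$
The functional $I$ satisfies $I(\max(\phi,\chi))+I(\min(\phi,\chi))=I(\phi)+I(\chi)$. Let $A\subseteq A'$, and suppose that $\phi\le0$ on $A+b$ and $\chi\le0$ on $A'$. Then their maximum is nonpositive on $A$, and their minimum is nonpositive on $A'+b$. Taking suprema gives (2) with $\gamma=1$.

Finally, take $n$ equally weighted target points at mutual distances greater than $4$, with one prototype at distance $1$ from each. Then $W_q(P)=c$. Morrey's inequality on the $n$ disjoint balls of radius $2$, followed by Hölder's inequality, gives $e_q(P)\le Cn^{-1/s}$. ∎
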